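# A Short Proof That Regret-Matching Leads to Correlated Equilibrium

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the theorem of Hart and Mas-Colell that, under regret-matching, the empirical distributions of play converge almost surely to the set of correlated equilibria. The proof looks at a single limit point of the empirical distributions, one where a player's regret is largest, and shows that the regret there is zero. It uses only the strong law of large numbers for bounded martingale differences, together with elementary compactness and convexity. The same argument covers players who observe only their own payoffs, where it allows a wider range of experimentation rates.

## 1. Introduction

Correlated equilibrium (Aumann [1974]) can be reached by quite naive players. The best-known demonstration is the *regret-matching* procedure of Hart and Mas-Colell [1997, 2000], henceforth HM.[^1] A player considers the strategy he has just used, and computes how much he would have gained, on average, had he always replaced it by a given alternative. If the gain is positive, he switches to that alternative with probability proportional to the gain. HM prove that when everyone behaves in this way, the empirical distribution of play approaches the set of correlated equilibria.

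Their proof is much harder than their procedure. It has eleven steps, which compare the play with an auxiliary Markov chain over blocks of carefully chosen length, and control that chain by a normal approximation. As far as we know, no simpler proof has appeared; the familiar short proofs concern a different procedure (see Section 5). This raises the question: Can the proof be made about as simple as the procedure?

Our argument runs as follows. Take a limit point $z$ of the empirical distributions at which a given player's regret is largest. Look at the periods just before the empirical distribution comes close to $z$. The regret was no larger before these periods, so the play during them must have sustained it: against that play, the switches that the player favors at $z$ are profitable. But the transition probabilities hardly change during these periods, so the play in them is nearly invariant. Under an invariant distribution, the player's switches gain exactly nothing. Hence there is no regret at $z$.

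Three features make this simpler than the original proof. First, only *one-step* transitions appear. There is no auxiliary process, no power of a matrix, and no mixing estimate. Second, there is no recursive inequality for the regrets, and so there are no error terms to balance and no block lengths to tune. Third, probability is used once, in the strong law, and the rest is an argument about one fixed sequence of plays.

Section 2 states the theorem and Section 3 contains the entire proof. Section 4 applies the argument to players who do not know the game, with details in the Appendix. Section 5 discusses earlier work and the sources of the ideas used.

## 2. The Model and Main Result

Let $\Gamma$ be a game with a finite set of players $N$, finite strategy sets $S^i$ of size $m^i$, and payoff functions $u^i:S\to\mathbb R$, where $S:=\prod_{i\in N}S^i$. Elements of $\Delta(S)$, the set of probability distributions on $S$, are row vectors. Norms and scalar products are Euclidean, and are taken entry by entry for matrices.

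For $z\in\Delta(S)$, $i\in N$ and $j,k\in S^i$, put

$$
D^i_z(j,k):=\sum_{s\in S:\,s^i=j} z(s)\,\big[u^i(k,s^{-i})-u^i(s)\big],
\qquad
R^i_z(j,k):=\max\{D^i_z(j,k),0\}. \tag{2.1}
$$

Thus $D^i_z(j,k)$ is the gain under $z$ from replacing $j$ by $k$, and $R^i_z(j,k)$ is the corresponding *regret*. The matrix $D^i_z$ is linear in $z$ and has zero diagonal.

**Definition:** A distribution $z\in\Delta(S)$ is a *correlated $\varepsilon$-equilibrium* if $D^i_z(j,k)\le\varepsilon$ for all $i,j,k$. It is a *correlated equilibrium* if this holds with $\varepsilon=0$, that is, if $R^i_z=0$ for all $i$.

Fix a number $\mu$ such that

$$
\mu>(m^i-1)\,\big|u^i(k,s^{-i})-u^i(j,s^{-i})\big|\quad\text{for all } i,j,k,s^{-i}, \tag{2.2}
$$

and define

$$
\Pi^i_z(j,k):=\frac1\mu R^i_z(j,k)\quad (k\ne j),
\qquad
\Pi^i_z(j,j):=1-\sum_{k\ne j}\Pi^i_z(j,k). \tag{2.3}
$$

By (2.2), $\Pi^i_z$ is a stochastic matrix with positive diagonal.

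The game is played at $t=1,2,\dots$ Let $s_t\in S$ be the play at time $t$, let $h_t:=(s_1,\dots,s_t)$, and let $e_t\in\Delta(S)$ be the unit mass at $s_t$. The *empirical distribution* is

$$z_t:=\frac1t\sum_{\tau\le t}e_\tau .$$

Under *regret-matching* the first play is arbitrary. Given $h_t$, the players then randomize independently, with player $i$ choosing $k$ at time $t+1$ with probability $\Pi^i_{z_t}(s^i_t,k)$. Equivalently,

$$
\mathbf E[e_{t+1}\mid h_t]=e_tP_{z_t},
\qquad\text{where}\quad
P_z(s,\tilde s):=\prod_{i\in N}\Pi^i_z(s^i,\tilde s^{\,i}). \tag{2.4}
$$

> **Main Theorem** (Hart and Mas-Colell): *Under regret-matching, with probability one, the distance from $z_t$ to the set of correlated equilibria of $\Gamma$ tends to zero as $t\to\infty$.*

We add two comments.

(1) Condition (2.2) is the weakest one given by HM (their Footnote 8). They also allow a separate constant $\mu^i$ for each player, and finitely many initial periods of arbitrary play. Our proof covers both: the first replaces $\mu$ by $\mu^i$ in Step 1, and the second affects finitely many terms in Step 2.

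(2) The only probabilistic result we use is the *strong law* (Loève [1978, 32.1.E]): if $X_1,X_2,\dots$ are martingale differences with $\sum_t\mathbf E[X_t^2]/t^2<\infty$, then $\frac1t\sum_{\tau\le t}X_\tau\to0$ almost surely. The Main Theorem needs only the case of bounded $X_t$.[^2]

## 3. Proof of the Main Theorem

We state the four steps first, and then prove them.

- ***Step 1:*** *If $y,z\in\Delta(S)$ and $yP_z=y$, then $R^i_z\cdot D^i_y=0$ for every player $i$.*

- ***Step 2:*** *Almost surely,*

$$\sum_{\tau\le t}\big(e_\tau P_{z_\tau}-e_\tau\big)=o(t). \tag{3.1}$$

Fix a sequence of plays satisfying (3.1). Let $Z$ be the set of limit points of $(z_t)$, which is non-empty and compact.

- ***Step 3:*** *If a linear function $\ell$ attains its maximum over $Z$ at $z$, then there is $y\in\Delta(S)$ with $yP_z=y$ and $\ell(y)\ge\ell(z)$.*

- ***Step 4:*** *Every point of $Z$ is a correlated equilibrium.*

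Since $\Delta(S)$ is compact, Step 4 gives the theorem. In terms of the outline in the Introduction, $y$ is the play just before the arrival at $z$. Steps 2 and 3 show that it is invariant and sustains the regret, and Step 1 says that switching gains nothing against it.

• *Proof of Step 1:* Write $P:=P_z$. Let $K$ be the transition matrix on $S$ in which player $i$ moves according to $\Pi^i_z$ and the others stay put. Let $L$ be the one in which the others move according to their matrices and $i$ stays put. Then $P=KL=LK$, so $K$ commutes with $P$.

The diagonal entries of $L$ are at least some $\beta\in(0,1)$, so $P\ge\beta K$ entry by entry. Hence

$$P=\beta K+(1-\beta)K',$$

where $K'$ is stochastic and also commutes with $P$. It follows that $K$ and $K'$ both map the polytope $Y:=\{y\in\Delta(S):yP=y\}$ into itself. If $y$ is a vertex of $Y$, then $y=\beta\,yK+(1-\beta)\,yK'$ forces $yK=y$. By linearity, $yK=y$ for all $y\in Y$.

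In particular, a move by player $i$ alone does not change his expected payoff under $y$:

$$
0=\sum_{s}y(s)\sum_{k}\Pi^i_z(s^i,k)\big[u^i(k,s^{-i})-u^i(s)\big]=\Pi^i_z\cdot D^i_y. \tag{3.2}
$$

Since $D^i_y$ has zero diagonal, the right-hand side equals $R^i_z\cdot D^i_y/\mu$. ∎

• *Proof of Step 2:* By (2.4), the sum equals

$$\sum_{\tau\le t}\big(\mathbf E[e_{\tau+1}\mid h_\tau]-e_{\tau+1}\big)+e_{t+1}-e_1 .$$

Apply the strong law to each coordinate. ∎

• *Proof of Step 3:* Fix $\varepsilon\in(0,1)$. For large $t$, put $r:=\lfloor(1-\varepsilon)t\rfloor$, and let $w_t$ be the average of $e_{r+1},\dots,e_t$. Let $t\to\infty$ along a subsequence on which $z_t\to z$ and both $z_r$ and $w_t$ converge, say to $x\in Z$ and $y_\varepsilon\in\Delta(S)$. From $tz_t=rz_r+(t-r)w_t$ we get

$$z=(1-\varepsilon)x+\varepsilon y_\varepsilon .$$

Since $\ell(x)\le\ell(z)$, it follows that $\ell(y_\varepsilon)\ge\ell(z)$.

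Next, subtract (3.1) at time $r$ from (3.1) at time $t$, and divide by $t-r\ge\varepsilon t$. This gives

$$
w_tP_z-w_t=\frac1{t-r}\sum_{r<\tau\le t}e_\tau\big(P_z-P_{z_\tau}\big)+o(1).
$$

For $r<\tau\le t$ we have $\|z_t-z_\tau\|\le2(t-\tau)/t\le2\varepsilon$. The entries of $P_z$ are products of bounded Lipschitz functions of $z$, so its rows are Lipschitz in $z$, with a constant $c$ depending only on $\Gamma$ and $\mu$. Each term of the sum therefore has norm at most $c\,(\|z-z_t\|+2\varepsilon)$, and in the limit

$$\|y_\varepsilon P_z-y_\varepsilon\|\le2c\varepsilon .$$

Take $y$ to be any limit point of $y_\varepsilon$ as $\varepsilon\to0$. ∎

• *Proof of Step 4:* Fix a player $i$. Choose $z\in Z$ maximizing $\|R^i_z\|$, and put $\ell(x):=R^i_z\cdot D^i_x$. For every $x\in Z$,

$$
\ell(x)\le R^i_z\cdot R^i_x\le\|R^i_z\|\,\|R^i_x\|\le\|R^i_z\|^2=\ell(z).
$$

So Step 3 applies, and for the resulting $y$ Step 1 gives

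$$\|R^i_z\|^2=\ell(z)\le\ell(y)=0 .$$

By the choice of $z$, the regrets of player $i$ vanish on all of $Z$. ∎

## 4. The Case of the Unknown Game

HM also consider players who see only their own past choices and realized payoffs. Their treatment of this case requires a second proof, of sixteen steps. Our argument extends to it directly, because the play enters only through (3.1), and (3.1) is not disturbed by vanishing errors in the switching probabilities.

Let $p^i_t\in\Delta(S^i)$ be the mixed action of player $i$ at time $t$. For $j\ne k$, he estimates $D^i_{z_t}(j,k)$ by

$$
C^i_t(j,k):=\frac1t\sum_{\tau\le t}\left[\frac{p^i_\tau(j)}{p^i_\tau(k)}\mathbf 1_{\{s^i_\tau=k\}}-\mathbf 1_{\{s^i_\tau=j\}}\right]u^i(s_\tau). \tag{4.1}
$$

Fix $0<\delta<1$ and $\gamma\ge0$, and put $\delta_t:=\delta t^{-\gamma}$. At time 1, each strategy of player $i$ has probability at least $\delta/m^i$. Afterwards, with $j:=s^i_t$,

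$$
p^i_{t+1}(k):=(1-\delta_t)\min\left\{\frac{[C^i_t(j,k)]^+}{\mu},\,\frac1{m^i-1}\right\}+\frac{\delta_t}{m^i}\qquad(k\ne j), \tag{4.2}
$$

and $j$ receives the remaining probability. In every period the players randomize independently, given the history.

> **Theorem U:** *Let $\mu$ satisfy (2.2), and let all players follow (4.2).*
>
> *(i) If $0<\gamma<1$, then $z_t$ converges almost surely to the set of correlated equilibria.*
>
> *(ii) If $\gamma=0$, then $z_t$ converges almost surely to the set of correlated $\varepsilon$-equilibria, where $\varepsilon=\mu\sqrt{\delta/(1-\delta)}$.*

Part (i) extends Theorem B′ of HM, which assumes $\gamma<1/3$. Part (ii) strengthens their Theorem B, which asserts convergence in probability. The proof is in the Appendix.

## 5. Discussion

(a) *The original proof.* The closest earlier work is HM's own proof, and we keep three of its ideas. The first is to test the gains $D^i$ against the regrets $R^i$, which comes from Blackwell's [1956] approachability theory. The second is that invariance makes this scalar product vanish, an identity that HM trace to Hart and Schmeidler [1989]. The third is that the transition matrices change slowly and have positive diagonals.

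The difference lies in what is shown to be nearly invariant. HM work with the *conditional law* of the play many periods ahead. To control it they construct a frozen chain, bound its accumulated deviation from the true process, and estimate the difference of consecutive matrix powers by the Berry–Esséen theorem (their Steps M3–M7). We work with the *realized frequencies* over an interval, which are nearly invariant because a sum telescopes. HM then need a multi-period recursion, the times $\lfloor n^{5/3}\rfloor$, a supermartingale, and an interpolation (M1, M8–M11). Here the choice of a maximal limit point does that work.

(b) *Other procedures.* Theorem A of HM has a short proof by approachability, but there a player must compute an invariant vector of $\Pi^i_{z_t}$ in every period and draw from it. The procedures of Foster and Vohra [1997] and Fudenberg and Levine [1999] also rest on invariant vectors, and Greenwald, Li and Schudy [2008] approximate such vectors by power iteration. These procedures all differ from (2.4). Cahn [2004] does treat (2.4), and extends HM's analysis to other regret-based rules and to opponents who react only weakly to any single action of the player. We do not reprove those extensions.

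(c) *Stochastic approximation.* The idea behind Steps 2 and 3, that local frequencies of a slowly changing chain are nearly invariant, is known from stochastic approximation with Markov noise. See Borkar [2006] and Yaji and Bhatnagar [2016], who allow several invariant distributions, and Benaïm and Raimond [2008], who assume a unique one in each period. Those papers pass to a limiting differential inclusion, in the sense of Benaïm, Hofbauer and Sorin [2005]. Examining an extremum of a Lyapunov function on the limit set is also a familiar device in that theory. Step 3 obtains directly the one consequence we need, without any continuous-time dynamics.

(d) *The positive diagonal.* The vertex argument in Step 1 is borrowed from the classical extreme-point proof of the Choquet–Deny theorem (Choquet and Deny [1960]; Doob, Snell and Williamson [1960]). The underlying fact about convex combinations of commuting operators is associated with Brunel; see Derriennic [1985]. Here it shows that a distribution which is invariant when all players move is also invariant when only one moves.

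This can fail without positive diagonals. If two players both switch for sure between $a$ and $b$, then the uniform distribution on $\{(a,b),(b,a)\}$ is invariant under their joint move, but not under the move of either one alone. This is the cycle by which HM explain the need for a positive probability of staying put. Our contribution is to see that the vertex argument, applied at a limit point of maximal regret, is enough to prove the theorem.

(e) *Speed of convergence.* The Main Theorem asserts no rate, and our compactness argument supplies none. HM's estimates yield $\mathbf E\|R^i_{z_t}\|^2=O(t^{-1/5})$ as a by-product, so their proof remains useful when a bound is wanted.

## Appendix. Proof of the Result for the Unknown Game

Let $0\le\gamma<1$, and put $d:=\lim_t\delta_t$. Thus $d=0$ in case (i) and $d=\delta$ in case (ii). Define

$$\tilde\Pi^i_z(j,k):=(1-d)\,\Pi^i_z(j,k)+d/m^i,$$

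and let $\tilde P_z$ be the corresponding product matrix, as in (2.4). The matrices $\tilde\Pi^i_z$ are stochastic, have positive diagonals, and are Lipschitz in $z$. There are three steps, the last of which gives both parts of Theorem U.

- ***Step U1:*** *Almost surely, $C^i_t(j,k)-D^i_{z_t}(j,k)\to0$ for all $i$ and $j\ne k$.*
- ***Step U2:*** *Almost surely, (3.1) holds with $\tilde P$ in place of $P$.*
- ***Step U3:*** *Almost surely, $\|R^i_x\|^2\le\mu^2d/(1-d)$ for all $i$ and all limit points $x$ of $(z_t)$.*

• *Proof of Step U1:* This calculation is HM's (their Steps B10 and B16). By (2.1) and (4.1), the difference is the average over $\tau\le t$ of

$$
X_\tau:=\left[\frac{p^i_\tau(j)}{p^i_\tau(k)}\mathbf 1_{\{s^i_\tau=k\}}-\mathbf 1_{\{s^i_\tau=j\}}\right]u^i(k,s^{-i}_\tau).
$$

Given $h_{\tau-1}$, the bracket is independent of $s^{-i}_\tau$ and has mean zero. Every strategy has probability at least $\delta_\tau/m^i$ at time $\tau$, so the conditional second moment of the bracket is

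$$\frac{p^i_\tau(j)^2}{p^i_\tau(k)}+p^i_\tau(j)\le\frac1{p^i_\tau(k)}\le\frac{m^i\tau^\gamma}{\delta}.$$

Hence the $X_\tau$ are martingale differences with $\mathbf E[X_\tau^2]=O(\tau^\gamma)$. Since $\gamma<1$, the strong law applies. ∎

• *Proof of Step U2:* By (2.2), $R^i_z(j,k)/\mu<1/(m^i-1)$ for $j\ne k$. The minimum in (4.2) therefore differs from $\Pi^i_{z_t}(j,k)$ by at most $|C^i_t(j,k)-D^i_{z_t}(j,k)|/\mu$. By Step U1, $p^i_{t+1}-\tilde\Pi^i_{z_t}(s^i_t,\cdot)\to0$ almost surely. Multiplying over the players gives

$$\mathbf E[e_{t+1}\mid h_t]-e_t\tilde P_{z_t}\to0\quad\text{a.s.}$$

These errors add only $o(t)$ to the sum in the proof of Step 2. ∎

• *Proof of Step U3:* Fix a sequence of plays as in Step U2 and a player $i$. Let $z$ be a limit point maximizing $\|R^i_z\|$. Step 3 used only (3.1) and the Lipschitz property, so it holds for $\tilde P$. As in Step 4, it gives $y\in\Delta(S)$ with $y\tilde P_z=y$ and $\|R^i_z\|^2\le R^i_z\cdot D^i_y$.

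The derivation of (3.2) used only the product form and the positive diagonals, so $\tilde\Pi^i_z\cdot D^i_y=0$. That is,

$$
\frac{1-d}{\mu}\,R^i_z\cdot D^i_y=-\frac d{m^i}\sum_{j,k}D^i_y(j,k).
$$

By (2.2), $\sum_{j,k}|D^i_y(j,k)|\le\mu$, so the right-hand side is at most $d\mu$. Hence $\|R^i_z\|^2\le\mu^2d/(1-d)$. By the choice of $z$, the same bound holds at every limit point. ∎

## References

Aumann, R.J. [1974], Subjectivity and Correlation in Randomized Strategies, *Journal of Mathematical Economics* 1, 67–96.

Benaïm, M., J. Hofbauer and S. Sorin [2005], Stochastic Approximations and Differential Inclusions, *SIAM Journal on Control and Optimization* 44, 328–348.

Benaïm, M. and O. Raimond [2008], A Class of Non Homogeneous Self Interacting Random Processes with Applications to Learning in Games and Vertex-Reinforced Random Walks, arXiv:0806.0806.

Blackwell, D. [1956], An Analog of the Minimax Theorem for Vector Payoffs, *Pacific Journal of Mathematics* 6, 1–8.

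Borkar, V.S. [2006], Stochastic Approximation with "Controlled Markov" Noise, *Systems & Control Letters* 55, 139–145.

Cahn, A. [2004], General Procedures Leading to Correlated Equilibria, *International Journal of Game Theory* 33, 21–40.

Choquet, G. and J. Deny [1960], Sur l'équation de convolution μ = μ ∗ σ, *Comptes Rendus de l'Académie des Sciences, Paris* 250, 799–801.

Derriennic, Y. [1985], Sur le théorème de point fixe de Brunel et le théorème de Choquet–Deny, *Annales Scientifiques de l'Université de Clermont-Ferrand 2* 87, Série Probabilités et Applications 4, 107–111.

Doob, J.L., J.L. Snell and R.E. Williamson [1960], Application of Boundary Theory to Sums of Independent Random Variables, *Contributions to Probability and Statistics*, Stanford University Press, 182–197.

Foster, D. and R.V. Vohra [1997], Calibrated Learning and Correlated Equilibrium, *Games and Economic Behavior* 21, 40–55.

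Fudenberg, D. and D.K. Levine [1999], Conditional Universal Consistency, *Games and Economic Behavior* 29, 104–130.

Greenwald, A., Z. Li and W. Schudy [2008], More Efficient Internal-Regret-Minimizing Algorithms, *Proceedings of the 21st Annual Conference on Learning Theory*.

Hart, S. and A. Mas-Colell [1997], A Simple Adaptive Procedure Leading to Correlated Equilibrium, version of 30 October (mimeo).

Hart, S. and A. Mas-Colell [2000], A Simple Adaptive Procedure Leading to Correlated Equilibrium, *Econometrica* 68, 1127–1150.

Hart, S. and A. Mas-Colell [2001], A Reinforcement Procedure Leading to Correlated Equilibrium, *Economics Essays*, G. Debreu, W. Neuefeind and W. Trockel (eds.), Springer, 181–200.

Hart, S. and D. Schmeidler [1989], Existence of Correlated Equilibria, *Mathematics of Operations Research* 14, 18–25.

Loève, M. [1978], *Probability Theory, Vol. II*, 4th edition, Springer.

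Yaji, V.G. and S. Bhatnagar [2016], Stochastic Recursive Inclusions with Non-Additive Iterate-Dependent Markov Noise, arXiv:1607.04735.

[^1]: Theorem, step and footnote numbers of HM refer to the 1997 version. Its material on the unknown game was later published separately, as Hart and Mas-Colell [2001].

[^2]: The bounded case is elementary. Suppose $|X_t|\le1$, and let $\bar X_t$ be the average of $X_1,\dots,X_t$. Orthogonality gives $\mathbf E[\bar X_t^2]\le1/t$. Thus $\sum_n\bar X_{n^2}^2$ has finite expectation, and $\bar X_{n^2}\to0$ almost surely. For $n^2\le t<(n+1)^2$ we have $|\bar X_t-\bar X_{n^2}|\le4/n$.
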